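# Disjunctive programming: The diameter of the convex hull of feasible points

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the graph of the convex hull of feasible points of a bounded disjunctive program. The diameter of a polytope is at most quasi-polynomial in its dimension and number of facets. We show that a single disjunction with two terms can make it exponential in the size of the terms. In every odd dimension $d\ge 3$ we give two combinatorial cubes, with $2d$ facets each, such that the convex hull of their union has diameter at least $2^{(d-5)/2}-1$. Their Minkowski sum also has exponential diameter, and so has the facet graph of the convex hull of a program with one 0–1 variable. The same cubes give an exponential lower bound for every parametric simplex method that chooses its curve of nonzero objectives from the constraint matrix and the two end bases alone. Deciding whether two vertices of a two-term hull are within a given distance is PSPACE-complete. For facial disjunctive programs, by contrast, the diameter of the vertex graph remains quasi-polynomial, whatever the number of disjunctions.

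*Keywords:* Disjunctive programming; Diameter of polytopes; Facial disjunctive programs; Minkowski sums; Parametric simplex method

## 1. Introduction: Paths on the convex hull

A disjunctive program asks for the optimum of a linear function over a union of polyhedra. Balas [2] showed that it has two linear programming equivalents. The first uses a copy of the variables for every term of the disjunction. The second uses the original variables and the facets of $H$, the closed convex hull of the feasible set. He also singled out the *facial* programs, in which every term defines a face of the linear relaxation. These include all mixed 0–1 programs, and their theory underlies the lift-and-project method [3].

Even for two terms, $H$ can have exponentially many facets [7]. This alone does not rule out pivoting on $H$, since a violated inequality can be found by linear programming when it is needed. What matters for pivoting is how the vertices and facets are connected. Indeed, Section 4 of [2] proposes to obtain the facets through a given vertex from one another, as alternative optima of one linear program. We therefore ask whether $H$ inherits short paths from the polyhedra of which it is made.

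For a $d$-polytope with $m$ facets, the diameter is at most $m^{\log_2 d+2}$ by a theorem of Kalai and Kleitman [13], and it is linear in $m$ for fixed $d$ [15]. A small extended formulation gives no such guarantee, since a cube can project onto a polygon with $2^d$ vertices [11]. The hull of two polytopes lies between these cases. If one term is made very long, so as to imitate a projection, its own vertices provide shortcuts.

The closest earlier results that we know are the following. Deza and Pournin [9] give sharp bounds on the diameter of a Minkowski sum in terms of the diameters and numbers of vertices of the summands. Borgwardt, Grewe and Lee [5] bound the diameter of a 2-sum of polyhedra. Black [4] constructs polytopes on which every shadow path between two given vertices is exponentially long. We know of no earlier superpolynomial lower bound, in terms of the size of the two descriptions, on the diameter of the convex hull or the sum of two polytopes.

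In Section 2 we show that the hull of two combinatorial cubes can have exponential diameter. The bound holds even if one may cross an entire facet in each step. For the same program, the first linear programming equivalent has diameter at most two. We also show that in fixed dimension $d\equiv1 \pmod 4$, two terms with $m$ inequalities each can have a hull whose diameter is at least of order $m^{(d-1)/4}$.

Section 3 treats the Minkowski sum of the two cubes and draws two consequences. First, convexifying a single 0–1 variable can produce a facet that is exponentially many pivots away from every original constraint. The second consequence concerns ordinary linear programs. The polynomial bounds of [6, 8] for well-conditioned polytopes follow a random curve of objectives that is determined by the constraint matrix and the two end bases. We prove that no choice of such curves, straight or not, works for all polytopes.

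In Section 4 we show that the normal fan of a two-term hull can imitate any piecewise linear computation, and deduce that the distance problem is PSPACE-complete. Section 5 shows that the facial property prevents exponential distances between vertices. The hulls in our lower bounds have exponentially many facets, so they are not counterexamples to the polynomial Hirsch conjecture.

Our cubes are deformed products in the sense of Amenta and Ziegler [1], a construction that goes back to Klee and Minty [14]. The repeated folding of an interval is familiar from these examples. A pair of polytopes related by exchanging two coordinate subspaces also appears in the counterexample of Santos [18] to the Hirsch conjecture. The point here is that such an exchange lets each cube block all the shortcuts of the other.

For a polytope $P\subset\mathbb R^d$ and a vertex $v$ of $P$ we write
$$h_P(c)=\max\{cz\mid z\in P\},\qquad N_P(v)=\{c\mid cv=h_P(c)\}$$
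for the support function and the normal cone. The normal cones of a full-dimensional polytope are pointed, and two vertices lie on a common proper face if and only if their normal cones share a nonzero vector. *Distance* and *diameter* refer to the graph of vertices and edges. In the *facet graph*, two facets are adjacent if they meet in a ridge. We write $\|\cdot\|$ for the $\ell_1$-norm. All programs are bounded, so the nonnegativity conditions of [2] can be met by a translation and are omitted.

## 2. The convex hull of two cubes

We first describe a family of cubes whose normal cones can be read off from a recursion. Given numbers $\alpha_{ij},\beta_{ij}$ for $j<i$, define $w=w(c)$ by the *triangular system*
$$w_i=c_i+\sum_{j<i}\bigl(\alpha_{ij}w_j+\beta_{ij}|w_j|\bigr),\qquad i=1,\dots,d. \tag{1}$$
Given also numbers $r_j>0$, let $C$ be the set of $z\in\mathbb R^d$ with
$$\Bigl|z_j-\sum_{i>j}\alpha_{ij}z_i\Bigr|\le r_j+\sum_{i>j}\beta_{ij}z_i,\qquad j=1,\dots,d. \tag{2}$$

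**Lemma 2.1.** *Suppose that, for each $j$, the right-hand side of constraint $j$ in (2) is positive whenever constraints $j+1,\dots,d$ hold. Then $C$ is a combinatorial cube with vertices $v^\sigma$, $\sigma\in\{-1,1\}^d$, and*
$$N_C(v^\sigma)=\{c\mid \sigma_jw_j(c)\ge0\ \text{ for all } j\},\qquad h_C(c)=\sum_j r_j|w_j(c)|.$$

**Proof.** Constraint $j$ is the pair of inequalities $g_j^{s}z\le r_j$, $s=\pm1$, where
$$g_j^{s}=se_j-\sum_{i>j}(s\alpha_{ij}+\beta_{ij})e_i .$$
By hypothesis, no point of $C$ satisfies both with equality. Solving the equations $g_j^{\sigma_j}z=r_j$ in the order $j=d,\dots,1$ gives a point $v^\sigma$ at which the other $d$ inequalities are strict. The set $C$ is bounded, and a vertex needs $d$ tight inequalities. Hence the $v^\sigma$ are all the vertices, and the incidences are those of a cube.

The cone $N_C(v^\sigma)$ is generated by the vectors $g_j^{\sigma_j}$. For $\omega\ge0$, the equation $c=\sum_j\omega_jg_j^{\sigma_j}$ says precisely that $w_j=\sigma_j\omega_j$ solves (1). This gives the normal cones, and $cv^\sigma=\sum_j\omega_jr_j$ gives the support function. □

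Now let $n\ge1$ and $d=2n+1$. Write points as $z=(z_0,x,y)$ and objectives as $c=(c_0,a,b)$, with $x,y,a,b\in\mathbb R^n$. Put $y_{n+1}=0$ and $s(y)=\sum_{i=1}^n2^{n-i}y_i$. Let $P$ be defined by
$$
\begin{aligned}
|z_0|&\le 8^n-s(y)+2^ny_1,\\
|x_j|&\le 8^n-s(y), && j=1,\dots,n,\\
|y_i|&\le 2^{n-i}+y_{i+1}, && i=1,\dots,n.
\end{aligned}\tag{3}
$$
Let $Q$ be obtained from $P$ by interchanging $x$ and $y$, and let
$$H=\operatorname{conv}(P\cup Q).$$

Backward induction gives $|y_i|\le2^{n-i+1}-1$. Hence $|s(y)|<4^n$ and $|2^ny_1|<4^n$, and all right-hand sides in (3) are positive. So Lemma 2.1 applies, and $P$ and $Q$ are combinatorial cubes. Put
$$\lambda=|c_0|+\|a\|,\qquad \mu=|c_0|+\|b\|,\qquad \nu=\max\{\lambda,\mu\}.$$
The triangular system of $P$ has the solution $w=(c_0,a,u_1,\dots,u_n)$, where
$$u_0=2^nc_0,\qquad u_i=|u_{i-1}|-2^{n-i}\lambda+b_i,\quad i=1,\dots,n. \tag{4}$$

For $b=0$, recursion (4) is a binary search for the ratio $c_0/\lambda$, and the signs of the $u_i$ record its outcome. A path on $P$ can evade the search by making $b$ large compared with $\lambda$. But for such objectives the optimum over $H$ is attained on $Q$, where $a$ and $b$ have exchanged roles. To make this precise, define for $c\neq0$
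$$T(c)=2^nc_0/\nu(c).$$
This function is continuous and invariant under positive scaling, and $T(\pm e_0)=\pm2^n$.

**Lemma 2.2.** *Each vertex $v$ of $P$ has an integer label $\kappa(v)$ such that $|T(c)-\kappa(v)|\le4$ for every nonzero $c\in N_P(v)$ with $h_P(c)\ge h_Q(c)$. The same holds with $P$ and $Q$ interchanged.*

**Proof.** By induction on $i$, (4) gives
$$|u_i|\le2^{n-i}\lambda+|b_1|+\dots+|b_i|. \tag{5}$$
By Lemma 2.1, $h_P(c)=8^n\lambda+\sum_{i=1}^n2^{n-i}|u_i|$. From (5) the last sum is at most $4^n\nu$. By symmetry, $h_Q(c)\ge8^n\mu$. Thus $h_P(c)\ge h_Q(c)$ implies $\lambda\ge\mu-2^{-n}\nu$, and therefore
$$0\le\nu-\lambda\le2^{-n}\nu. \tag{6}$$

The vertex $v$ determines signs $\sigma_0,\dots,\sigma_n$ such that $|u_i|=\sigma_iu_i$ on $N_P(v)$. On this cone,
$$u_{i-1}=\sigma_{i-1}\bigl(2^{n-i}\lambda-b_i+u_i\bigr).$$
Put $\tau_i=\sigma_0\cdots\sigma_{i-1}$ and $\kappa(v)=\sum_{i=1}^n\tau_i2^{n-i}$. Repeated substitution yields
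$$2^nc_0=\kappa(v)\lambda-\sum_{i=1}^n\tau_ib_i+\tau_nu_n .$$
By (5), $|2^nc_0-\kappa(v)\lambda|\le\lambda+2\|b\|\le3\nu$. Since $|\kappa(v)|<2^n$, (6) gives $|\kappa(v)|(\nu-\lambda)\le\nu$. Hence $|2^nc_0-\kappa(v)\nu|\le4\nu$.

The statement for $Q$ follows because $T$ is symmetric in $a$ and $b$. □

**Theorem 2.1.** *Let $v_0,\dots,v_D$ be vertices of $H$ such that $v_0$ minimizes $z_0$, $v_D$ maximizes $z_0$, and any two consecutive ones lie on a common proper face. Then*
$$D\ge2^{n-2}-1.$$
*In particular, the diameter of $H$ is at least $2^{(d-5)/2}-1$. The diameter of its facet graph is at least $2^{n-2}-2$.*

**Proof.** A vertex $v$ of $H$ is a vertex of $P$ or of $Q$, say of $P$. If $c\in N_H(v)$, then $c\in N_P(v)$ and $h_P(c)\ge h_Q(c)$. So every vertex of $H$ receives from Lemma 2.2 a label with
$$|T(c)-\kappa(v)|\le4\qquad\text{for all nonzero } c\in N_H(v).$$
The labels of two vertices on a common proper face differ by at most 8. Taking $c=\mp e_0$, we find $\kappa(v_0)\le-2^n+4$ and $\kappa(v_D)\ge2^n-4$. Hence $8D\ge2^{n+1}-8$.

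Similarly, the values of $T$ at the outer normals of two facets with a common vertex differ by at most 8. The value is at most $-2^n+8$ for a facet through $v_0$, and at least $2^n-8$ for a facet through $v_D$. This gives the last statement. □

**Corollary 2.1.1.** *Consider the disjunctive program $\max\{z_0\mid z\in P\ \vee\ z\in Q\}$. The feasible set of its first linear programming equivalent has diameter at most 2. On the second equivalent, the simplex method started at a minimizer of $z_0$ needs at least $2^{n-2}-1$ nondegenerate pivots, whatever the pivot rule.*

**Proof.** The first feasible set consists of the points $(\theta p,\theta,(1-\theta)q,1-\theta)$ with $p\in P$, $q\in Q$ and $0\le\theta\le1$. This is the join of $P$ and $Q$, in which every vertex of $P$ is adjacent to every vertex of $Q$. The second feasible set is $H$. □

Since $H$ has at most $2^{d+1}$ vertices, the exponent in Theorem 2.1 is best possible up to a factor of about two. The next result treats terms with more inequalities, by using polygons in place of intervals.

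**Theorem 2.2.** *For all integers $n\ge1$ and $k\ge2$ there are two polytopes in $\mathbb R^{4n+1}$, each defined by $n(k+8)+2$ inequalities, such that the convex hull of their union has diameter at least $k^n/2-1$.*

**Proof.** In this proof $x,y,a,b\in\mathbb R^{2n}$, with $y=(y_1,y_1',\dots,y_n,y_n')$ and $b$ indexed likewise. The quantities $\lambda,\mu,\nu$ are defined as before. Let $\zeta(\theta)$ be the distance from $\theta$ to the nearest even integer. With $y_{n+1}=0$, let $Y$ be defined by the following block of constraints for each $i=1,\dots,n$:
$$jy_i+y_i'\le r_ij^2+k\zeta(j)y_{i+1}\quad(j=-1,0,\dots,k+1),\qquad -y_i-y_i'\le R_i. \tag{7}$$

We choose the constants in the order $i=n,\dots,1$. Block $i$ bounds $(y_i,y_i')$ once $y_{i+1}$ is bounded. Take $r_i$ larger than $k$ times the bound on $|y_{i+1}|$. Then the right-hand side in (7) is strictly convex in $j$, so the tight indices $j$ at any point are at most two consecutive ones. The points at which an index $0\le j\le k$ is tight form a bounded set. Take $R_i$ so large that the last constraint of the block is slack at all these points, and that $Y$ has interior points.

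For constants $K$ and $M$ to be chosen, let $P'$ be defined by $y\in Y$ and
$$|z_0|\le M+K\sum_iy_i'+kKy_1,\qquad |x_l|\le M+K\sum_iy_i'\quad(l=1,\dots,2n).$$
We take $M$ large enough to make these right-hand sides positive on $Y$. Let $Q'$ be obtained by interchanging $x$ and $y$, and put $H'=\operatorname{conv}(P'\cup Q')$. Each of $P',Q'$ has $n(k+8)+2$ inequalities.

We have $|h_{P'}(c)-M\lambda|\le R\nu$ with $R$ independent of $M$, and similarly for $Q'$. Let $v$ be a vertex of $H'$, say $v\in P'$, and let $0\neq c\in N_{H'}(v)$. Then $h_{P'}(c)\ge h_{Q'}(c)$, so
$$\lambda\ge(1-2R/M)\nu\ge\nu/2$$
for large $M$.

Write $c$ as a nonnegative combination of the constraints of $P'$ that are tight at $v$. The constraints on $z_0$ and $x_l$ have multipliers $|c_0|$ and $|a_l|$. Let $\omega_{ij}$ and $\omega_i$ be the multipliers in (7), and put
$$U_i=\sum_jj\,\omega_{ij}-\omega_i,\qquad V_i=\sum_j\omega_{ij}-\omega_i .$$
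Comparing coefficients gives
$$V_i=K\lambda+b_i',\qquad U_1=kK|c_0|+b_1,\qquad U_{i+1}=k\sum_j\zeta(j)\,\omega_{ij}+b_{i+1}.$$
For $K>2$ all $V_i$ are positive. Let $\theta_i=U_i/V_i$.

If $\omega_i>0$, then the only other tight constraint of block $i$ has $j=-1$ or $j=k+1$. In these two cases $\theta_i<-1$ or $\theta_i>k+1$, respectively. Hence $\theta_i\in[-1,k+1]$ implies $\omega_i=0$. Then $\theta_i$ lies in an interval $[j_i,j_i+1]$ determined by $v$, and $\sum_j\zeta(j)\omega_{ij}=V_i\zeta(\theta_i)$.

For large $K$ it follows by induction that every $\theta_i$ lies in $[-1,k+1]$, and that
$$\theta_1=k|c_0|/\lambda+O(1/K),\qquad \theta_{i+1}=k\zeta(\theta_i)+O(1/K).$$
The implied constants depend only on $n$ and $k$.

On $[j_i,j_i+1]$ the function $\zeta$ is affine with slope $\pm1$. As $c$ ranges over $N_{H'}(v)\setminus\{0\}$, the number $\theta_n$ varies by at most 1. Going backwards, $\theta_1$ varies by at most $k^{1-n}+O(1/K)$. If we choose first $K$ and then $M$ large enough, $|c_0|/\nu$ varies by at most $2k^{-n}$ on every normal cone of $H'$.

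This ratio equals 1 for the objective $z_0$ and 0 for the objective $x_1$. A path with $D$ edges between maximizers of the two has $D+1$ normal cones, and consecutive ones share a nonzero vector. Hence $2k^{-n}(D+1)\ge1$. □

Thus, for fixed $d\equiv 1\pmod 4$, $d\ge5$, the largest diameter of the hull of two polytopes with $m$ facets each is $\Omega(m^{(d-1)/4})$. It is $O(m^{(d-1)/2})$ by the upper bound theorem [16].

## 3. Minkowski sums and the facets of a partial convex hull

In this section $P$ and $Q$ are the cubes given by (3), and $d=2n+1$.

**Lemma 3.1.** *If $v$ is a vertex of $P$ and $v'$ is a vertex of $Q$, then $T$ varies by at most 16 on $(N_P(v)\cap N_Q(v'))\setminus\{0\}$.*

**Proof.** The set is a pointed convex cone without its apex, so it is convex. Its image under $T$ is therefore an interval. By Lemma 2.2, every point of this interval is within 4 of $\kappa(v)$ or of $\kappa(v')$. □

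**Theorem 3.1.** *The Minkowski sum $P+Q$ has diameter at least $2^{n-3}-1$.*

**Proof.** Every normal cone of $P+Q$ has the form $N_P(v)\cap N_Q(v')$. A path with $D$ edges from a minimizer to a maximizer of $z_0$ gives $D+1$ such cones. The first contains $-e_0$, the last contains $e_0$, and consecutive ones share a nonzero vector. By Lemma 3.1, $16(D+1)\ge2^{n+1}$. □

We next consider one step of sequential convexification. Write $P=\{z\mid Az\le r\}$ and $Q=\{z\mid A'z\le r\}$. Let $e$ be the vector of ones, and put
$$F_0=\{(z,\xi)\mid Az\le r+L\xi e,\ \ A'z\le r+L(1-\xi)e,\ \ 0\le\xi\le1\}.$$
This polytope has $4d+2$ inequalities. We take $L$ so large that its faces $\xi=0$ and $\xi=1$ are $P\times\{0\}$ and $Q\times\{1\}$. Imposing the facial disjunction $\xi=0\vee\xi=1$ gives the hull
$$H_1=\operatorname{conv}\bigl((P\times\{0\})\cup(Q\times\{1\})\bigr).$$

We call these two faces the *bases*. They are facets of $H_1$. Any other facet meets both bases, and so is defined by an inequality
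$$cz\le(1-\xi)h_P(c)+\xi h_Q(c),\qquad c\ne0.$$
We denote it by $G_c$. A facet is *trivial* if it is a base, or if it is $G_c$ for a row $c$ of $A$ or $A'$. Every facet of $H_1$ that is defined by a constraint of $F_0$ is trivial.

**Theorem 3.2.** *For $n\ge5$, the polytope $H_1$ has a facet whose distance in the facet graph from every trivial facet is at least $2^{n-4}-2$.*

**Proof.** We first compute $T$ on the rows of $A$ and $A'$. A row either has $c_0=0$, or comes from the first line of (3). In the latter case $|c_0|=1$ and $\nu=2^n$. So $|T|\le1$ on all rows.

Let $v$ and $v'$ be vertices maximizing $z_0$ over $P$ and $Q$. The points $(v,0)$ and $(v',1)$ satisfy with equality the valid inequality obtained from $c=e_0$. Hence they lie on a common facet $G_{c^*}$. Both $c^*$ and $e_0$ belong to $N_P(v)\cap N_Q(v')$, so $T(c^*)\ge2^n-16$. In particular, $G_{c^*}$ is not trivial.

Suppose that $G_c$ and $G_{c'}$ are adjacent. A ridge lies in exactly two facets, so their common ridge is not contained in a base. It therefore contains a vertex of each base, and Lemma 3.1 gives $|T(c)-T(c')|\le16$.

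If $G_c$ is adjacent to a base, then $c$ exposes a facet of $P$ or $Q$, and $G_c$ is trivial. Consequently, the first trivial facet on any path from $G_{c^*}$ is of the form $G_c$ with $|T(c)|\le1$. Reaching it takes at least $(2^n-17)/16$ steps. □

**Remark 3.2.1.** The facet $G_{c^*}$ shares a vertex with the base $\xi=0$. Thus even two facets through one vertex can be exponentially far apart in the facet graph. If the origin is placed in the interior of $H_1$, this graph is the graph of the reverse polar $F^{\#}(-1)$ of [2]. The theorem concerns pivots in that polytope. It does not bound the number of pivots in the lifted linear program that describes it.

We turn to ordinary linear programs. A parametric simplex method follows a continuous curve $\gamma:[0,1]\to\mathbb R^d\setminus\{0\}$ of objectives and keeps an optimal vertex at all times. Let $\operatorname{len}(R,\gamma)$ be the smallest size of a set of vertices of the polytope $R$ that contains an optimal vertex for every $\gamma(\theta)$. The method visits at least this many vertices.

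**Theorem 3.3.** *There are a matrix $B$ with $6d$ rows and $d=2n+1$ columns, two polytopes $R'=\{z\mid Bz\le r'\}$ and $R''=\{z\mid Bz\le r''\}$, and two simplicial cones $K^-,K^+$ generated by rows of $B$, with the following properties.*

(i) *Each of $K^-,K^+$ is the normal cone of a vertex of $R'$ and of a vertex of $R''$.*

(ii) *Every continuous curve $\gamma$ in $\mathbb R^d\setminus\{0\}$ from $K^-$ to $K^+$ satisfies*
$$\operatorname{len}(R',\gamma)+\operatorname{len}(R'',\gamma)\ge2^{n-2}-1.$$

**Proof.** Near $e_0$, choose a point interior to a normal cone of $P$ and to a normal cone of $Q$. Around it choose a small simplicial cone $K^+$, with generators $g_1,\dots,g_d$ interior to both, such that $T\ge2^n-4$ on $K^+\setminus\{0\}$. Choose $K^-$ near $-e_0$ in the same way.

We install these cones by truncating vertices, as is done in [4]. Let $v$ be the vertex of $P$ that maximizes all the $g_j$. Take an interior point $o$ of $P$ close to $v$, and add the constraints $g_jz\le g_jo$. Then $o$ becomes a vertex with normal cone $K^+$. If $o$ is close enough to $v$, all other vertices of $P$ satisfy the new constraints strictly and keep their normal cones. The normal cones of the new vertices therefore lie in $N_P(v)$.

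Repeat this for $K^-$. It belongs to a different vertex, because $c_0$ does not change sign on a normal cone of $P$. Call the result $R'$, and obtain $R''$ from $Q$ in the same way. Let $B$ consist of $A$, $A'$ and the $2d$ generators. Each polytope is described by $B$ if the rows it does not use are given large right-hand sides.

Every normal cone of $R'$ lies in a normal cone of $P$, and we give it the label of that cone. We do the same for $R''$ and $Q$. Fix sets of vertices attaining the two lengths in (ii). At each $\gamma(\theta)$ we have $h_P\ge h_Q$ or $h_Q\ge h_P$. By Lemma 2.2, $T(\gamma(\theta))$ is within 4 of the label of a vertex in one of the two sets. But $T\circ\gamma$ covers an interval of length $2^{n+1}-8$, which proves (ii). □

**Corollary 3.3.1.** *Suppose that a parametric simplex method chooses its curve of nonzero objectives, possibly at random, from the constraint matrix and the initial and final bases only. Then on one of $R',R''$ it visits at least $2^{n-3}-\frac12$ vertices in expectation.*

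**Proof.** By (i), the curve has the same distribution for both right-hand sides. Take expectations in (ii). □

## 4. The complexity of distances

The argument of Section 2 does not depend on the particular recursion (4). Call a list of functions $f_1,\dots,f_\ell$ of $(p,\rho)\in\mathbb R^k\times\mathbb R$ a *computation* if each $f_i$ is given as a rational linear combination of
$$\rho,\qquad p_j,\ |p_j|\ \ (j\le k),\qquad f_h,\ |f_h|\ \ (h<i).$$
Since $\max\{f,g\}=(f+g+|f-g|)/2$, a computation can form maxima and minima. In other terminology, it is a network of rectified linear units.

For an objective $c=(p,a,b)\in\mathbb R^k\times\mathbb R^\ell\times\mathbb R^\ell$, put
$$\rho(c)=\max\{\|a\|,\|b\|\},\qquad \nu(c)=\|p\|+\rho(c).$$

**Theorem 4.1.** *Given a computation and a rational $\varepsilon\in(0,1)$, one can construct in polynomial time two combinatorial cubes $P,Q\subset\mathbb R^{k+2\ell}$ such that $H=\operatorname{conv}(P\cup Q)$ has the following properties.*

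(i) *For every vertex $v$ of $H$ there are signs $\sigma_1,\dots,\sigma_\ell$ such that*
$$\sigma_if_i(p,\rho(c))\ge-\varepsilon\nu(c)\qquad\text{for all } i \text{ and all } c\in N_H(v).$$

(ii) *If $b=0$ and $\|a\|>\varepsilon\nu(c)$, then the optimal face of $H$ for $c$ is a face of $P$. Its vertices are the $v^\sigma$ for which $\sigma$ agrees in sign with the nonzero entries of*
$$\bigl(p,\ a,\ f_1(p,\|a\|),\dots,f_\ell(p,\|a\|)\bigr).$$

**Proof.** Let $\Gamma$ bound the sum of the absolute values of the coefficients in each line of the computation. Put $\Lambda=(1+\Gamma)^\ell$ and $\delta=\varepsilon/\Lambda$. Induction on $i$ gives two estimates. First, $|f_i(p,\rho)|\le\Lambda(\|p\|+|\rho|)$. Second, if $\rho$ is changed by at most $\eta$, and an error of absolute value at most $\eta$ is added in each line, then each $f_i$ changes by at most $\Lambda\eta$.

Let $\tilde f_1,\dots,\tilde f_\ell$ result from running the computation with $\rho=\|a\|$ and adding $\delta b_i$ in line $i$. Then
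$$w=(p,\ a,\ \tilde f_1/\delta,\dots,\tilde f_\ell/\delta)$$
is the solution of a triangular system (1). Its first $k+\ell$ equations are $w_i=c_i$.

Choose the last $\ell$ numbers $r_j$ in (2) in reverse order, each large enough for the hypothesis of Lemma 2.1. At each step the bound on the coordinates grows by a factor of polynomial encoding length, so these numbers have polynomial encoding length. The right-hand sides of the first $k+\ell$ constraints involve only the last $\ell$ variables. We may therefore give all of the first $k+\ell$ numbers $r_j$ one common, sufficiently large value $M$.

This defines $P$. We obtain $Q$ by interchanging the two blocks of $\ell$ variables. Since $|\tilde f_i|\le2\Lambda\nu$, Lemma 2.1 gives
$$0\le h_P(c)-M(\|p\|+\|a\|)\le R\,\nu(c), \tag{8}$$
where $R$ has polynomial encoding length and does not depend on $M$. The symmetric estimate holds for $Q$. We take $M\ge R/\delta$.

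Let $v$ be a vertex of $H$, say $v\in P$, and let $c\in N_H(v)$. Then $h_P(c)\ge h_Q(c)$, and (8) implies $0\le\rho(c)-\|a\|\le\delta\nu$. Also $|\delta b_i|\le\delta\nu$. Hence
$$|\tilde f_i-f_i(p,\rho(c))|\le\Lambda\delta\nu=\varepsilon\nu .$$
The vertex $v$ determines signs with $\sigma_i\tilde f_i\ge0$ on $N_P(v)$. This proves (i).

Under the hypothesis of (ii) we have $\tilde f_i=f_i(p,\|a\|)$ and
$$h_P(c)-h_Q(c)\ge M\|a\|-R\nu>0.$$
So the optimal faces of $H$ and $P$ coincide, and Lemma 2.1 describes their vertices. □

By the *distance problem* we mean the following. Given rational inequality systems for two polytopes, two vertices of the convex hull of their union, and an integer $D$ in binary, decide whether the vertices are at distance at most $D$.

We use a theorem of Gopalan, Kolaitis, Maneva and Papadimitriou [12]. Given a 3-CNF formula and two satisfying assignments, it is PSPACE-complete to decide whether one can be turned into the other by changing one variable at a time, with the formula satisfied throughout.

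**Theorem 4.2.** *The distance problem is PSPACE-complete. For every fixed $\eta\in(0,\frac14)$ it is PSPACE-hard, even for two combinatorial $d$-cubes, to distinguish distance at most $2^{\eta d}$ from distance at least $2^{(1/2-\eta)d}$.*

**Proof.** We first prove membership. The vertices of the hull $H$ have polynomial encoding length. A point $v\in H$ is a vertex if and only if $v\pm g\in H$ implies $g=0$. Two vertices $v,v'$ are adjacent if and only if $\frac12(v+v')\pm g\in H$ implies that $g$ is a multiple of $v-v'$. Both conditions can be tested by linear programming on the extended formulation of [2, Theorem 2.1]. A path can therefore be guessed one vertex at a time in polynomial space, and Savitch's theorem applies.

For hardness, let $\varphi$ be a 3-CNF formula in $k$ variables, with satisfying assignments $p^0,p^1\in\{-1,1\}^k$. We may assume that no clause contains a variable together with its negation. Regard the literals as the functions $\pm p_j$, and put
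$$\phi(p)=\min_{\text{clauses}}\ \max_{\text{literals of the clause}}(\pm p_j),\qquad \nu=\|p\|+\rho .$$
A computation of length $s$, linear in the size of $\varphi$, ends with
$$u_0=\min\bigl\{\nu,\ \max\{0,(k+1)\phi(p)\}\bigr\}.$$
For some $n\ge k$, append the lines $u_i=|u_{i-1}|-2^{-i}\nu$, $i=1,\dots,n$. For $\rho\ge0$ we have $|u_i|\le2^{-i}\nu$.

Apply Theorem 4.1 with $\ell=s+n$ and $\varepsilon=2^{-n}/(2n)$. Fix a positive vector $a$ with $\|a\|=1$. Let $v^0$ and $v^1$ be optimal vertices of $H$ for $(p^0,a,0)$ and $(p^1,a,0)$. They can be computed from part (ii), since $\varepsilon(k+1)<1$.

*Suppose that $p^0$ and $p^1$ are connected.* Move $p$ from $p^0$ to $p^1$ along the corresponding edges of $[-1,1]^k$, and consider the objectives $(p,a,0)$. On each such edge, every clause has a literal that is constantly 1. So $\phi(p)=1$ and $\nu\le k+1$, which gives $u_i=2^{-i}\nu>0$ for all $i$.

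By (ii), only $k+s$ signs can vary among the optimal vertices, so at most $2^{k+s}$ vertices are optimal anywhere along the curve. Each of them is optimal on a closed set of parameters, and each optimal face has a connected graph. These vertices therefore induce a connected subgraph, and the distance from $v^0$ to $v^1$ is at most $2^{k+s}$.

*Suppose that $p^0$ and $p^1$ are not connected.* For $c\neq0$ let $\psi(c)=u_0(p,\rho(c))/\nu(c)$. On a normal cone of $H$, part (i) gives signs with $0\le|u_i|-\sigma_iu_i\le2\varepsilon\nu$. Substituting repeatedly as in Lemma 2.2, we find that $\psi$ is within
$$2^{-n}+2n\varepsilon=2^{1-n}$$
of a number determined by these signs. So $\psi$ varies by at most $2^{2-n}$ on each normal cone.

A path with $D$ edges from $v^0$ to $v^1$ yields a polygonal curve of nonzero objectives from $(p^0,a,0)$ to $(p^1,a,0)$, with one segment in each of $D+1$ normal cones. We claim that $\phi(p)\le0$ somewhere on this curve.

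Indeed, if $\phi(p)>0$, then all sign vectors that agree with the nonzero entries of $p$ satisfy $\varphi$. They form a subcube, and so lie in one connected component of the satisfying assignments. For points near $p$ the subcube can only shrink, so this component is locally constant. If $\phi$ were positive along the whole curve, $p^0$ and $p^1$ would be connected.

Thus $\psi$ takes both values 1 and 0 on the curve, and $D\ge2^{n-2}-1$.

Finally, $d=k+2s+2n$. Taking $n$ to be a sufficiently large constant multiple of $k+s$ gives the stated gap. □

## 5. Facial disjunctive programs and short paths

Let $F_0\subset\mathbb R^d$ be a polytope defined by $m$ inequalities. A facial program imposes a finite set $S$ of disjunctions, each requiring the point to lie in one of a list of faces of $F_0$. Let $F^S$ be its feasible set, which we assume to be nonempty. Since $F^S$ is a union of faces of $F_0$, every vertex of $\operatorname{conv}F^S$ is a vertex of $F_0$ [2, Theorem 5.2].

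This fact is enough for the argument of Kalai and Kleitman [13], although $\operatorname{conv}F^S$ may have far more than $m$ facets. That their argument needs little geometry is known from [10]. We give the details so as to cover degenerate $F_0$.

**Theorem 5.1.** *For every bounded facial program, the diameter of $\operatorname{conv}F^S$ is less than $m^{\log_2(2d+1)}$, regardless of the number of disjunctions and of their terms.*

**Proof.** Let $\Delta(d,m)$ be the largest diameter of a polytope all of whose vertices are vertices of one polyhedron in $\mathbb R^d$ defined by at most $m$ inequalities. Put $\Delta(d,m)=0$ if there is no such polytope. We claim that, for $d\ge1$,
$$\Delta(d,m)\le\Delta(d-1,m)+2\Delta(d,\lfloor m/2\rfloor)+2. \tag{9}$$

Let $H$ be such a polytope, and discard inequalities whose normal is zero. Say that a set of vertices *touches* an inequality if the inequality is tight at one of them. If all vertices of $H$ together touch at most $m/2$ inequalities, we can delete the others, and (9) holds for $H$.

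Otherwise, for a vertex $u$, let $k_u$ be the least radius such that the ball around $u$ in the graph of $H$ touches more than $m/2$ inequalities. Suppose that $k_u\ge1$, and let $H'$ be the convex hull of the ball of radius $k_u-1$. Its vertices are vertices of the polyhedron defined by the at most $m/2$ inequalities that they touch.

A vertex at distance less than $k_u-1$ from $u$ has all its neighbours in $H'$. It therefore has the same tangent cone and the same edges in $H'$ as in $H$. Hence $H'$ has a vertex at distance $k_u-1$ from $u$, and
$$k_u\le\Delta(d,\lfloor m/2\rfloor)+1.$$

For two vertices $u$ and $v$, the balls of radii $k_u$ and $k_v$ touch a common inequality. This inequality defines a face of $H$ whose diameter is at most $\Delta(d-1,m)$. This proves (9).

Put $E=\Delta+1$. Then
$$E(d,m)\le E(d-1,m)+2E(d,\lfloor m/2\rfloor),$$
and $E=1$ if $d=0$ or $m\le1$. Induction on $j$ shows that, for $m<2^{j+1}$,
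$$E(d,m)\le(2d+1)^j,$$
since $1+2d(2d+1)^{j-1}\le(2d+1)^j$ for $j\ge1$. Take $j=\lfloor\log_2m\rfloor$. □

When each disjunction has two terms, as for 0–1 and complementarity constraints, a sharper statement holds. The proof follows that of Naddef [17] for 0–1 polytopes.

**Theorem 5.2.** *Suppose that every disjunction of a bounded facial program has two terms, and that every face of $F_0$ has diameter at most $\Delta_0$. Then the diameter of $\operatorname{conv}F^S$ is at most $|S|+\Delta_0$.*

**Proof.** Let $u$ and $v$ be vertices of $H=\operatorname{conv}F^S$. We treat the disjunctions one at a time, maintaining a face $G$ of $H$ that contains $v$ and the current vertex $u$. Initially $G=H$.

Let the next disjunction have the terms $F'$ and $F''$. Every vertex of $G$ lies in one of them. If $u$ and $v$ lie in a common term, intersect $G$ with that term.

Otherwise we may assume that $u\in F'$ and $v\in F''\setminus F'$. Then $G\cap F'$ is a proper face of $G$, so $u$ has a neighbour in $G$ outside $F'$. This neighbour lies in $F''$. Move to it, and replace $G$ by $G\cap F''$.

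After at most $|S|$ moves, $G$ is the intersection of $H$ with one term of each disjunction. The intersection of these terms is a face of $F_0$ contained in $F^S$, so it equals $G$. At most $\Delta_0$ further steps lead to $v$. □

Thus any number of facial disjunctions leaves the diameter quasi-polynomial, while one disjunction that is not facial can make it exponential. For the facet graph, Theorem 3.2 shows that the facial property gives no such protection. We have not determined the exact exponent in Theorems 2.1 and 2.2. Nor do we know whether the bound of Theorem 5.1 can be made polynomial; for $S=\emptyset$ that statement is the polynomial Hirsch conjecture.
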